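\documentclass[a4paper,10pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{lem}[Prop]{Lemma}
\newtheorem{Th}[Prop]{Theorem}
\newtheorem{Cor}[Prop]{Corollary}
\newtheorem{As}[Prop]{Assumption}
\newtheorem{Remark}[Prop]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\inD}{\xrightarrow{\mathcal D}}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Moving-Basepoint Central Limit Theorems on Manifolds\\
from a One-Sided Lipschitz Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We give a short proof of the moving-basepoint CLTs of \citet[Theorem~4.2]{Pal}
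for intrinsic and arithmetic contrasts, under the null hypothesis and under
local alternatives. The Riemannian logarithm satisfies a \textit{one-sided}
Lipschitz inequality in its basepoint, even across the cut locus. This
inequality and a second-moment bound linearize an average of logarithms at
\textit{any consistent} random basepoint. The rate of the sample Fr\'echet means,
their CLTs and the moving-basepoint correction all follow from that one
expansion, without empirical process theory, $M$-estimator theorems or
contiguity. The proof also removes the compactness, cut-locus and stochastic
equicontinuity assumptions from the arithmetic CLT.
\end{abstract}

\section{Introduction}

\subsection{Motivation: the logarithm jumps at the cut locus, but only in one direction}

Samples on a manifold are often compared in the tangent space at their pooled
Fr\'echet mean; see \citet[Section~6.1]{Huckemann} and
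\citet[Section~5.4.1]{BB}. The effect of this random basepoint was determined by
\citet[Theorem~4.2]{Pal}. For \textit{intrinsic} contrasts, formed from the
group means, the limit law is the same as at the population mean. For
\textit{arithmetic} contrasts, formed from averages of logarithms, it acquires a
correction involving the Hessians of the Fr\'echet functions.

The analytic difficulty is that $p\mapsto\log_px$ can jump when $p$ crosses the
cut locus of $x$, so an average of logarithms cannot be expanded term by term.
But the jumps have a sign. On the unit circle, $\log_px$ decreases with slope
$-1$ in the angle $p$ and jumps \textit{upward} by $2\pi$ at the antipode of $x$.
Thus $p+\log_px$ is nondecreasing, and a monotone function is controlled by its
values on a finite grid. Our proof carries this observation over to every
complete manifold.

\subsection{The moving-basepoint problem, old vs.\ new proof}

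Let $U_{r,N}$ be the average of the logarithms of group $r$ at the population
mean $\mu$, let $H_r$ be the Fr\'echet Hessian of that group, and let $N$ be the
total sample size. We show that at any random basepoint $\exp_\mu\theta_N$ with
$\theta_N=o_p(1)$, the transported average of the logarithms equals
\begin{equation}\label{eq:intro}
 U_{r,N}-\tfrac12H_r\theta_N+o_p\bigl(\|\theta_N\|+N^{-1/2}\bigr).
\end{equation}
No rate is assumed for $\theta_N$. At a sample Fr\'echet mean the logarithms
average to zero, and solving for $\theta_N$ gives its rate and its linear
representation together. Substituting that representation back into
\eqref{eq:intro} gives the arithmetic CLT.

The table compares this route with that of \citet{Pal}, the only earlier proof
of the theorem known to us.
\begin{center}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}p{0.19\linewidth}p{0.49\linewidth}p{0.24\linewidth}@{}}
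\hline
\textbf{Step} & \textbf{In \citet{Pal}} & \textbf{Here}\\
\hline
Rate and CLT of the sample means &
A grouped $M$-estimator theorem (Proposition~3.2), resting on the bracketing
results of \citet[Lemma~19.31, Corollary~19.35]{vdV} &
Solve \eqref{eq:intro} for $\theta_N$\\
Logarithms at the moving basepoint &
Lemma~4.4, with two cases: (A) compact support away from the cut locus;
(B) a compact manifold, \citet[Theorem~1]{HLW}, and assumed equicontinuity &
\eqref{eq:intro} itself\\
Local alternatives &
Mutual contiguity, and a transfer of each remainder estimate &
Covered by the same calculation\\
\hline
\end{tabular}
\end{center}
For a single sample, the short proof in \citet[Section~3]{PalNote} applies
\citet[Theorem~5.23]{vdV}. As noted there, it too depends on bracketing entropy.

\subsection{Contribution of the paper}

The contribution is the elementary proof of \eqref{eq:intro}
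(Proposition~\ref{prop:lin}) and the reduction of the whole theorem to it. The
resulting Theorem~\ref{thm:main} contains \citet[Theorem~4.2]{Pal}. Its
arithmetic part needs neither (A) nor (B), so it applies, for instance, to laws
with unbounded support.

The ingredients have precedents. Semiconcavity of the squared distance is
classical, and the form needed here appears in \citet[Lemma~3.1]{LH}. The
closest use of it is by \citet{Nakabayashi}; see Remark~\ref{rem:comparison}.
A remainder of the shape in \eqref{eq:intro}, controlled over geometrically
spaced scales, goes back to \citet[Lemma~3]{Huber}. Passing from pointwise to
uniform convergence by monotonicity or convexity is the method of \citet{Ritov},
\citet{Niemiro} and \citet{HP}. It was applied to geodesically convex losses by
\citet{Brunel}; for subgradients of weakly convex losses, see \citet{DD}. In
convex $M$-estimation, convexity also localizes the minimizer. Here a
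semi\textit{concave} loss is minimized, and the rate comes instead from the
sum over scales.

The consistency argument, the Lindeberg step and the estimate
\eqref{eq:cancel} are short versions of the corresponding steps in \citet{Pal}.
We prove them here and use no result of that paper.

\subsection{Organization of the paper}

Section~\ref{sec:setup} fixes the assumptions and proves one geometric and one
probabilistic inequality. Section~\ref{sec:means} proves \eqref{eq:intro} and
applies it to the sample means. Section~\ref{sec:clt} states and proves the
main theorem. Both the earlier proof and ours use the theorem of \citet{LH} that
the cut locus of a Fr\'echet mean has no mass; Appendix~\ref{app:cut} proves it
for completeness.

\section{Setup}\label{sec:setup}

Let $M$ be a complete connected Riemannian manifold of dimension $d$, with
distance $d_g$. We write $\nu\varphi:=\int\varphi\,d\nu$ for a measure $\nu$.
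The set of pairs $(p,x)$ with $x\notin\Cut(p)$ is open. On it, $\log_px$ is
smooth and $\operatorname{grad}_pd_g(p,x)^2=-2\log_px$. As in \citet{Pal}, we
set $\log_px:=0$ for $x\in\Cut(p)$.

\begin{As}[\textbf{Standing hypotheses}]\label{as:main}
The laws $P_1,\dots,P_k$, $k\ge2$, have finite Fr\'echet functions
$F_r(p):=P_r\,d_g(p,\cdot)^2$ with the same unique minimizer $\mu$. For some
self-adjoint operators $H_r$ on $T_\mu M$,
\begin{equation}\label{eq:expansion}
 F_r(\exp_\mu\theta)=F_r(\mu)+\tfrac12\langle H_r\theta,\theta\rangle
 +o(\|\theta\|^2)\qquad(\theta\to0).
\end{equation}
\end{As}

Each $H_r$ is positive semidefinite, since $\mu$ is a minimizer. Fix bounded
measurable functions $s_r:M\to\mathbb R$ with $P_rs_r=0$. The observations
$X_j^{(r)}$, $1\le j\le n_r$, $1\le r\le k$, are independent, and $X_j^{(r)}$
has law $P_{r,N}$, where
\[
 dP_{r,N}=(1+s_r/\sqrt N)\,dP_r,\qquad N:=\sum_rn_r\to\infty,\qquad
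 n_r/N\to\lambda_r\in(0,1).
\]
We take $N$ large enough that $|s_r|\le\sqrt N$, so that $0\le P_{r,N}\le2P_r$.
This is the \textit{local sampling regime}. Sampling under the null hypothesis
is the case $s_r\equiv0$.

Let $\PP_r$ be the empirical measure of group $r$. Let $\widehat\mu_{r,n_r}$ and
$\widehat\mu_N$ be measurable global minimizers of the Fr\'echet functions of
$\PP_r$ and of $\sum_r(n_r/N)\PP_r$, respectively. Put
\begin{gather*}
 U_{r,N}:=\PP_r\log_\mu,\qquad a_r:=P_r(s_r\log_\mu),\qquad
 \Sigma_r:=\Cov_{P_r}(\log_\mu),\\
 H_\lambda:=\sum_r\lambda_rH_r,\qquad
 D_\lambda:=\operatorname{diag}(\Sigma_1/\lambda_1,\dots,\Sigma_k/\lambda_k).
\end{gather*}
For $p$ near $\mu$, let $\tau_{p,\mu}:T_pM\to T_\mu M$ be parallel transport
along the minimizing geodesic. Quantities that are defined only with probability
tending to one are extended arbitrarily. For random $t_N>0$, the notation
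$Y_N=o_p(t_N)$ means that $Y_N/t_N\to0$ in probability, and similarly for $O_p$.

\subsection{The geometric inequality}

On the cut locus it is convenient to use a minimizing velocity in place of the
value zero. Fix a Borel map $(p,x)\mapsto\Log_px\in T_pM$ with
$\exp_p\Log_px=x$ and $\|\Log_px\|=d_g(p,x)$. It exists because the minimizing
velocities form a closed subset of $TM$, and a continuous surjection between
$\sigma$-compact metric spaces has a Borel right inverse \citep{FM}. Off the cut
locus, $\Log=\log$.

Choose $\rho>0$ so that no point of the closed ball $\overline B_g(\mu,2\rho)$
is a cut point of another. For $\theta\in T_\mu M$ with $\|\theta\|\le\rho$, put
\[
 p_\theta:=\exp_\mu\theta,\qquad f_\theta(x):=d_g(p_\theta,x)^2,\qquad
 \psi_\theta(x):=A_\theta\Log_{p_\theta}x,
\]
where $A_\theta:T_{p_\theta}M\to T_\mu M$ is the adjoint of the differential of
$\exp_\mu$ at $\theta$. Thus $\psi_0=\Log_\mu$, and
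$\nabla_\theta f_\theta(x)=-2\psi_\theta(x)$ whenever $x\notin\Cut(p_\theta)$.

\begin{lem}[\textbf{One-sided Lipschitz inequality}]\label{lem:onesided}
There is a constant $c$ such that, with $K(x):=c(1+d_g(\mu,x))$, the following
hold on all of $M$ for $\|\theta\|,\|\eta\|\le\rho$: $\|\psi_\theta\|\le K$, and
\begin{align}
 f_\eta-f_\theta&\le-2\langle\psi_\theta,\eta-\theta\rangle
   +K\|\eta-\theta\|^2,\label{eq:support}\\
 \langle\psi_\theta-\psi_\eta,\eta-\theta\rangle&\le K\|\eta-\theta\|^2.
 \label{eq:onesided}
\end{align}
\end{lem}

\begin{proof}
The first bound holds because $A_\theta$ is bounded. On
$\overline B_g(\mu,2\rho)$, Taylor's theorem in $\theta$ gives
\eqref{eq:support} with a constant $c_0$ in place of $K$. For $x$ outside this
ball, put
\[
 u:=\Log_{p_\theta}x,\qquad \sigma:=\rho/(\rho+\|u\|),\qquad
 y:=\exp_{p_\theta}(\sigma u).
\]
Then $y$ lies in the ball and $\psi_\theta(y)=\sigma\psi_\theta(x)$. The
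triangle and Cauchy--Schwarz inequalities give
$f_\eta(x)\le f_\eta(y)/\sigma+d_g(y,x)^2/(1-\sigma)$, with equality at
$\eta=\theta$. Hence
\[
 f_\eta(x)-f_\theta(x)\le\frac{f_\eta(y)-f_\theta(y)}{\sigma}
 \le-2\langle\psi_\theta(x),\eta-\theta\rangle
   +\frac{c_0}{\sigma}\|\eta-\theta\|^2.
\]
Since $1/\sigma\le2+d_g(\mu,x)/\rho$, this proves \eqref{eq:support}. Adding to
it the same inequality with $\theta$ and $\eta$ exchanged gives
\eqref{eq:onesided}.
\end{proof}

The lemma is purely geometric. It holds with any point in place of $\mu$, and
for any choice of minimizing velocities.

\begin{lem}[\textbf{Logarithms at a Fr\'echet mean}]\label{lem:mean}
If a probability measure $\nu$ on $M$ has a finite Fr\'echet function that is
minimized at $p$, then $\nu\Log_p=0$ and $\nu(\Cut(p))=0$.
\end{lem}

\begin{proof}
Integrate \eqref{eq:support}, centered at $p$ and with $\theta=0$. This gives
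$0\le-2\langle\nu\Log_p,\eta\rangle+\|\eta\|^2\nu K$ for all small $\eta$, so
$\nu\Log_p=0$. The second assertion is \citet[Theorem~1.4]{LH}; see
Appendix~\ref{app:cut}.
\end{proof}

\subsection{The probabilistic inequality and the fixed-basepoint CLT}

\begin{lem}[\textbf{Averages of a fixed function}]\label{lem:fixed}
There is a constant $C$ such that, for all large $N$ and every scalar- or
vector-valued $\varphi\in L^2(P_r)$,
\begin{equation}\label{eq:moment}
 \EE\|(\PP_r-P_r)\varphi\|^2\le\frac CN\,P_r\|\varphi\|^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:score}
 (\sqrt N\,U_{r,N})_{r=1}^k\inD\mathcal N\bigl((a_r)_{r=1}^k,D_\lambda\bigr).
\end{equation}
\end{lem}

\begin{proof}
In \eqref{eq:moment}, the variance is at most $2P_r\|\varphi\|^2/n_r$. The
squared bias is $\|P_r(s_r\varphi)\|^2/N\le(P_rs_r^2)(P_r\|\varphi\|^2)/N$.

By Lemma~\ref{lem:mean}, $P_r\log_\mu=0$. So under $P_{r,N}$ the function
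$\log_\mu$ has mean $a_r/\sqrt N$, and its covariance tends to $\Sigma_r$.
Lindeberg's condition holds because $P_{r,N}\le2P_r$ and $\log_\mu\in L^2(P_r)$.
The Lindeberg--Feller theorem and independence of the groups give
\eqref{eq:score}.
\end{proof}

\section{Consistency and CLT of the sample Fr\'echet means}\label{sec:means}

We treat all sample means at once. Let $w_{r,N}\ge0$ be deterministic weights
with $\sum_rw_{r,N}=1$ and $w_{r,N}\to w_r$. Let $\widehat m_N$ be a measurable
Fr\'echet mean of $\nu_N:=\sum_rw_{r,N}\PP_r$. The weights $n_r/N$ give the
pooled mean, and a single weight equal to one gives a group mean.

\subsection{Consistency}

\begin{lem}[\textbf{Consistency of weighted sample means}]\label{lem:consistency}
$\widehat m_N\to\mu$ in probability.
\end{lem}

\begin{proof}
Put $\varphi_p:=d_g(p,\cdot)^2-d_g(\mu,\cdot)^2$, which lies in each $L^2(P_r)$.
By \eqref{eq:moment}, $G_N(p):=\nu_N\varphi_p$ converges in probability to
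$G(p):=\sum_rw_r(F_r(p)-F_r(\mu))$ for each $p$. Also by \eqref{eq:moment},
there is a constant $L$ such that $\nu_Nd_g(\mu,\cdot)\le L$ with probability
tending to one.

On that event, the triangle inequality gives
$G_N(p)\ge d_g(p,\mu)^2-2L\,d_g(p,\mu)$. Since $G_N(\widehat m_N)\le0$, the
point $\widehat m_N$ lies in the compact ball $\overline B_g(\mu,2L)$. On the
same event $G_N$ is $6L$-Lipschitz on this ball, so by a finite net $G_N\to G$
uniformly there, in probability. Hence $G(\widehat m_N)\le o_p(1)$. The claim
follows because $G$ is continuous and positive away from $\mu$.
\end{proof}

\subsection{Linearization at a consistent basepoint, and the CLT}

\begin{Prop}[\textbf{Linearization without a rate}]\label{prop:lin}
Let $\widehat p_N$ be any random points of $M$ that tend to $\mu$ in
probability, and put $\theta_N:=\log_\mu\widehat p_N$. Then, for every $r$,
\begin{equation}\label{eq:lin}
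 \tau_{\widehat p_N,\mu}\,\PP_r\Log_{\widehat p_N}
 =U_{r,N}-\tfrac12H_r\theta_N+o_p\bigl(\|\theta_N\|+N^{-1/2}\bigr).
\end{equation}
\end{Prop}

\begin{proof}
After changing $\widehat p_N$ on events of vanishing probability, we may assume
$d_g(\widehat p_N,\mu)\le\rho/6$. Let $t_N$ be the least of the numbers
$2^j/\sqrt N$, $j=0,1,\dots$, that is at least $\|\theta_N\|$. For large $N$,
\[
 \max(\|\theta_N\|,N^{-1/2})\le t_N\le\max(2\|\theta_N\|,N^{-1/2})\le\rho/3.
\]
In particular $t_N=o_p(1)$. By Lemma~\ref{lem:mean}, $P_r\psi_0=0$, and
$\PP_r\psi_0=U_{r,N}$ almost surely. Thus
\[
 R_N(\theta):=\PP_r\psi_\theta-U_{r,N}+\tfrac12H_r\theta
 =\underbrace{P_r\psi_\theta+\tfrac12H_r\theta}_{=:\,b(\theta)}
 +\underbrace{(\PP_r-P_r)(\psi_\theta-\psi_0)}_{=:\,Z_N(\theta)}.
\]
It suffices to show that $R_N(\theta_N)=o_p(t_N)$. Indeed, this and
\eqref{eq:score} give $\PP_r\psi_{\theta_N}=O_p(t_N)$. The left side of
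\eqref{eq:lin} is the image of $\PP_r\psi_{\theta_N}$ under
$\tau_{\widehat p_N,\mu}A_{\theta_N}^{-1}=I_d+o_p(1)$, so it differs from that
vector by $o_p(t_N)$.

\emph{Step 1: $b(\theta)=o(\|\theta\|)$.}
We have $b(0)=0$. Fix $\varepsilon\in(0,1)$. If $b(\theta)\ne0$, let $z$ be the
vector of length $\varepsilon\|\theta\|$ in the direction of $b(\theta)$. By
\eqref{eq:expansion}, $H_r\succeq0$ and the $P_r$-integral of
\eqref{eq:support},
\[
 \langle H_r\theta,z\rangle+o(\|\theta\|^2)\le F_r(p_{\theta+z})-F_r(p_\theta)
 \le-2\langle P_r\psi_\theta,z\rangle+\|z\|^2P_rK.
\]
That is,
$2\varepsilon\|\theta\|\,\|b(\theta)\|\le\varepsilon^2\|\theta\|^2P_rK+o(\|\theta\|^2)$.
Divide by $\varepsilon\|\theta\|^2$, let $\theta\to0$, and then let
$\varepsilon\to0$.

\emph{Step 2: $R_N(t_Nv)=o_p(t_N)$ for each fixed $v$ with $\|v\|\le3$.}
Step~1 handles $b(t_Nv)$. Put
$\omega(\theta):=P_r\|\psi_\theta-\psi_0\|^2\le4P_rK^2<\infty$. For
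$x\notin\Cut(\mu)$, hence for $P_r$-almost every $x$, the map
$\theta\mapsto\psi_\theta(x)$ is continuous at $0$. By dominated convergence,
$\omega(\theta)\to0$ as $\theta\to0$.

We bound the term at the random scale $t_N$ by the sum over all its possible
values $2^j/\sqrt N\le\rho/3$, and apply \eqref{eq:moment} to each:
\[
 \EE\,\frac{\|Z_N(t_Nv)\|^2}{t_N^2}
 \le\sum_j\frac N{4^j}\,\EE\bigl\|Z_N(2^jv/\sqrt N)\bigr\|^2
 \le C\sum_j4^{-j}\,\omega(2^jv/\sqrt N).
\]
The last sum tends to zero, because each term does and $\omega$ is bounded.

\emph{Step 3: from fixed $v$ to $\theta_N$.}
Fix $\varepsilon\in(0,1)$ and a finite $\varepsilon$-net $S$ in the ball
$\{\|v\|\le3\}$. Write $R_N(\theta_N)=\|R_N(\theta_N)\|\,e$ with $\|e\|=1$, and
choose $v\in S$ within $\varepsilon$ of $\theta_N/t_N+2\varepsilon e$. Then
$z:=t_Nv-\theta_N$ satisfies $\langle e,z\rangle\ge\varepsilon t_N$ and
$\|z\|\le3\varepsilon t_N$. Averaging \eqref{eq:onesided} over the sample and
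using $H_r\succeq0$, we get
\[
 \varepsilon t_N\|R_N(\theta_N)\|\le\langle R_N(\theta_N),z\rangle
 \le\langle R_N(t_Nv),z\rangle+\|z\|^2\,\PP_rK.
\]
Therefore
\[
 \frac{\|R_N(\theta_N)\|}{t_N}
 \le3\max_{v\in S}\frac{\|R_N(t_Nv)\|}{t_N}+9\varepsilon\,\PP_rK.
\]
By Step~2 and \eqref{eq:moment}, the right side converges in probability to
$9\varepsilon P_rK$. Since $\varepsilon$ is arbitrary, $R_N(\theta_N)=o_p(t_N)$.
\end{proof}

\begin{Cor}[\textbf{Linear representation of the sample means}]\label{cor:means}
If $H_w:=\sum_rw_rH_r$ is positive definite, then
\[
 \sqrt N\log_\mu\widehat m_N=2H_w^{-1}\sum_rw_r\sqrt N\,U_{r,N}+o_p(1).
\]
In particular, by \eqref{eq:score}, the left side is asymptotically Gaussian.
\end{Cor}

\begin{proof}
By Lemma~\ref{lem:consistency}, \eqref{eq:lin} applies with
$\widehat p_N=\widehat m_N$. Multiply it by $w_{r,N}$ and sum over $r$. The left
side vanishes, by Lemma~\ref{lem:mean} for $\nu_N$. Since $w_{r,N}\to w_r$ and
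$U_{r,N}=O_p(N^{-1/2})$, we obtain
\[
 \theta_N=2H_w^{-1}\sum_rw_rU_{r,N}+o_p\bigl(\|\theta_N\|+N^{-1/2}\bigr).
\]
Taking norms gives $(1-o_p(1))\|\theta_N\|\le O_p(N^{-1/2})$. So
$\theta_N=O_p(N^{-1/2})$, and the remainder is $o_p(N^{-1/2})$.
\end{proof}

\begin{Remark}[\textbf{Comparison with Nakabayashi (2026), Theorem II.2}]
\label{rem:comparison}
\citet[Lemma~IV.2]{Nakabayashi} uses semiconcavity to bound the bracketing
numbers of the one-sided derivatives of $f_\theta$, and then applies the
bracketing CLT. This gives full stochastic equicontinuity, and covers sample
means with a singular Hessian. It assumes a moment of order greater than two and
a locally $C^{1,\alpha}$ Fr\'echet function, neither of which is part of
Assumption~\ref{as:main}. We do not prove equicontinuity. The term
$o_p(\|\theta_N\|)$ allowed in \eqref{eq:lin} is harmless in
Corollary~\ref{cor:means}, and it is what lets one finite net serve at every
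scale.
\end{Remark}

\section{Moving-basepoint central limit theorems}\label{sec:clt}

The intrinsic and arithmetic contrasts are
\[
 \Delta_N^{(i)}:=\bigl(\log_{\widehat\mu_N}\widehat\mu_{r,n_r}
   -\log_{\widehat\mu_N}\widehat\mu_{k,n_k}\bigr)_{r<k},\qquad
 \Delta_N^{(a)}:=\bigl(\PP_r\log_{\widehat\mu_N}
   -\PP_k\log_{\widehat\mu_N}\bigr)_{r<k}.
\]
Let $\mathcal T_N$ apply $\tau_{\widehat\mu_N,\mu}$ to each component. Put
$Q_r:=4H_r^{-1}\Sigma_rH_r^{-1}$ when $H_r$ is invertible. When $H_\lambda$ is
invertible, let $B:(T_\mu M)^k\to(T_\mu M)^{k-1}$ have the blocks
\[
 B_{rl}:=(\delta_{rl}-\delta_{kl})I_d-\lambda_l(H_r-H_k)H_\lambda^{-1},
 \qquad r<k,\quad l\le k.
\]

\subsection{Statement of the moving-basepoint CLTs}

\begin{Th}[\textbf{Moving-basepoint CLTs without support conditions}]\label{thm:main}
Under Assumption~\ref{as:main}, the following hold in the local sampling regime,
and in particular under the null hypothesis, where every $a_r=0$.
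\begin{enumerate}
\item[\textup{(i)}] \textbf{Intrinsic contrasts.} If every $H_r$ is positive
definite, then
\[
 \sqrt N\,\mathcal T_N\Delta_N^{(i)}\inD\mathcal N(h^{(i)},\Gamma^{(i)}),
\]
where $h_r^{(i)}=2H_r^{-1}a_r-2H_k^{-1}a_k$ and
$\Gamma^{(i)}_{rl}=\delta_{rl}Q_r/\lambda_r+Q_k/\lambda_k$ for $r,l<k$. The same
holds if $\widehat\mu_N$ is replaced by any random basepoint that tends to $\mu$
in probability.
\item[\textup{(ii)}] \textbf{Arithmetic contrasts.} If $H_\lambda$ is positive
definite, then
\[
 \sqrt N\,\mathcal T_N\Delta_N^{(a)}\inD\mathcal N(h^{(a)},\Gamma^{(a)}),
\]
where $h^{(a)}=B(a_1,\dots,a_k)$ and $\Gamma^{(a)}=BD_\lambda B^*$. The
individual $H_r$ may be singular.
\end{enumerate}
\end{Th}

\subsection{Proof of the moving-basepoint CLTs}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
The map $\Phi(\theta,\eta):=\tau_{p_\theta,\mu}\log_{p_\theta}p_\eta-\eta$ is
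smooth for $\|\theta\|,\|\eta\|\le\rho$, and $\Phi(0,\cdot)\equiv0$. Hence its
derivative in $\eta$ has norm at most $c_1\|\theta\|$ for some constant $c_1$,
and
\begin{equation}\label{eq:cancel}
 \|\Phi(\theta,\eta)-\Phi(\theta,\eta')\|\le c_1\|\theta\|\,\|\eta-\eta'\|.
\end{equation}
Put $\xi_r:=\log_\mu\widehat\mu_{r,n_r}$. Corollary~\ref{cor:means}, with all
weight on group $r$, gives $\sqrt N\xi_r=2H_r^{-1}\sqrt N\,U_{r,N}+o_p(1)$. By
Lemma~\ref{lem:consistency}, with probability tending to one we may apply
\eqref{eq:cancel} with $\theta=\log_\mu\widehat\mu_N=o_p(1)$, $\eta=\xi_r$ and
$\eta'=\xi_k$. So the $r$th component of $\sqrt N\,\mathcal T_N\Delta_N^{(i)}$
equals
\[
 \sqrt N(\xi_r-\xi_k)+o_p(1)
 =2H_r^{-1}\sqrt N\,U_{r,N}-2H_k^{-1}\sqrt N\,U_{k,N}+o_p(1).
\]
Now \eqref{eq:score} gives the stated limit. The only property of
$\widehat\mu_N$ that we used is consistency.
\end{proof}

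\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
By Lemma~\ref{lem:mean} for the pooled empirical measure, no observation lies in
$\Cut(\widehat\mu_N)$. Hence
$\PP_r\log_{\widehat\mu_N}=\PP_r\Log_{\widehat\mu_N}$. Apply \eqref{eq:lin} at
$\widehat\mu_N$ and substitute Corollary~\ref{cor:means} with $w_{r,N}=n_r/N$:
\[
 \sqrt N\,\tau_{\widehat\mu_N,\mu}\PP_r\log_{\widehat\mu_N}
 =\sqrt N\,U_{r,N}-H_rH_\lambda^{-1}\sum_l\lambda_l\sqrt N\,U_{l,N}+o_p(1).
\]
Subtracting the same equation for group $k$ gives
$\sqrt N\,\mathcal T_N\Delta_N^{(a)}=B(\sqrt N\,U_{l,N})_{l=1}^k+o_p(1)$. The
result follows from \eqref{eq:score}.
\end{proof}

\section{Concluding remarks and outlook}

The operators $H_r$ enter the proof only through \eqref{eq:expansion}. They
therefore include any cut-locus term of the kind computed by \citet{HLW},
although the argument never has to identify it.

We have not treated the Wald tests of \citet[Section~5]{Pal}, where a support
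condition is used to estimate $H_r$. Since Proposition~\ref{prop:lin} holds at
every consistent basepoint, difference quotients of the averaged logarithms near
$\widehat\mu_N$ are natural estimators to consider without that condition.

\appendix
\section{The cut locus of a Fr\'echet mean has no mass}\label{app:cut}

The result and the strategy are those of \citet{LH}. We use second differences
and Fatou's lemma where they use Laplacian bounds in the barrier sense. The
index-form computation follows \citet[Proposition~2.5]{CMS}.

\begin{proof}[Proof of the second assertion of Lemma~\ref{lem:mean}]
Center the notation of Lemma~\ref{lem:onesided} at $p$. For an orthonormal basis
$e_1,\dots,e_d$ of $T_pM$ and $t$ in a sequence decreasing to zero, put
\[
 D_{i,t}:=t^{-2}(f_{te_i}+f_{-te_i}-2f_0).
\]
Then $D_{i,t}\le2K$ by \eqref{eq:support}, and $\nu D_{i,t}\ge0$ by minimality.
Fatou's lemma gives $\nu(\limsup_tD_{i,t})\ge0$. It therefore suffices to show
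that for each $x\in\Cut(p)$ there is an $i$ with $D_{i,t}(x)\to-\infty$. By the
standard description of cut points, there are two cases.

\emph{Two minimizing velocities $u\ne u'$ lead from $p$ to $x$.}
After exchanging them if necessary, $\langle u-u',e_i\rangle>0$ for some $i$.
Apply \eqref{eq:support} at $\theta=0$, using $u$ for $\eta=te_i$ and $u'$ for
$\eta=-te_i$. This gives
$D_{i,t}(x)\le2K(x)-2\langle u-u',e_i\rangle/t\to-\infty$.

\emph{The point $x$ is conjugate to $p$ along a minimizing geodesic
$\gamma:[0,1]\to M$.}
Take a nonzero Jacobi field $J$ along $\gamma$ that vanishes at both ends, and
an $i$ with $\langle J'(0),e_i\rangle\ne0$. Take a smooth field $W$ along
$\gamma$ with $W(0)=e_i$ and $W(1)=0$, and put $Y:=W+\beta J$ for
$\beta\in\mathbb R$. The curve $\gamma_t(s):=\exp_{\gamma(s)}(tY(s))$ joins
$\exp_p(te_i)$ to $x$. So $\int_0^1\|\dot\gamma_t\|^2ds\ge f_{te_i}(x)$, with
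equality at $t=0$. The second variation formula has no boundary term here,
because the curves $t\mapsto\gamma_t(s)$ are geodesics. Writing $\mathcal I$ for
the index form, we obtain
\[
 \limsup_tD_{i,t}(x)\le2\,\mathcal I(Y,Y)
 =2\,\mathcal I(W,W)-4\beta\langle J'(0),e_i\rangle,
\]
since $\mathcal I(J,J)=0$ and $\mathcal I(J,W)=-\langle J'(0),e_i\rangle$. As
$\beta$ is arbitrary, $D_{i,t}(x)\to-\infty$.
\end{proof}

\end{document}
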